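\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Neurons with a Decreasing Affine Response on a Complete Graph:
Probability of Complete Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A net of $N$ identical neurons on a complete graph is considered. The
potentials grow linearly, spikes act successively, and neurons which fire in one
avalanche stay together. The response to a spike is a positive affine function
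of the potential, cut off at the threshold, with slope $e^{-\beta/N}-1\le0$.
For $\beta>0$ such a response pushes the phases apart, and the
Mirollo--Strogatz theorem fails. We assume that the coupling is subcritical and
that the initial potentials are sampled independently from the asynchronous
density. We prove that for every fixed $\beta$ the probability that the whole
net ends in one cluster is bounded away from zero uniformly in $N$. We also
prove that at least $m$ clusters remain with probability at most
$C_m(\beta+1/N)^{m-1}$. For $m=2$ this establishes, for this model and as an
upper bound, the size-independent linear law predicted by Bottani in 1996.
\end{abstract}

\section{Introduction}

We study a net of $N$ identical neurons, each connected to all the others. The
state of a neuron is its potential $x\in[0,1]$, which grows with rate $1$. A
neuron with potential $1$ emits a spike, and every other neuron jumps from $x$
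to $x+f(x)\le1$. The neurons brought to $1$ emit their spikes in turn. When this
\emph{avalanche} is over, all the neurons which took part in it are reset to
$0$, and from then on they form a \emph{cluster}. Clusters may merge but never
split, so after a finite time their number takes a final value $K$. We speak of
\emph{complete synchronization} if $K=1$. This is the model of Pirogov, Rybko,
Pervushin and Petrova \cite{PRPP}.

In the variable $y=1-x$ a spike acts by a map $V$. We take
\begin{equation}\label{V}
 V(y)=\max\{ay-h,\,0\},\quad\text{i.e.,}\quad
 f(x)=\min\{h+(1-a)(1-x),\,1-x\}.
\end{equation}
The two extreme members of this family are treated in \cite{PRPP}. For $h=0$,
$a<1$ the neurons never merge, and they spread along the circle. For $a=1$ the
function $f$ is trapezoidal, and large clusters absorb small ones. It is
conjectured in \cite{PRPP} that in the second case typical configurations of a
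large net synchronize. For $a<1$ and $h>0$ repulsion and absorption compete. To
keep both of order one per period we put
\begin{equation}\label{par}
 a=e^{-\beta/N},\qquad h=\frac{\theta}{a^{-1}+\dots+a^{-N}},\qquad
 \beta\ge0,\quad 0<\theta<1 .
\end{equation}
The condition $\theta<1$ (subcritical coupling) means that $N$ spikes alone do
not carry a neuron from the reset to the threshold. The initial values of $y$
are independent and have the density
\begin{equation}\label{rho}
 \rho_\beta(y)=\frac{e^\beta-1}{\beta\,\bigl(1+(e^\beta-1)y\bigr)},
 \qquad \rho_0\equiv1 .
\end{equation}
This is the density of the asynchronous state, in which the neurons fire one by
one at equal intervals; for $h=0$ it is computed in \cite[Section~2]{PRPP}. We
write $\PP$ for this initial law and assume \eqref{V}--\eqref{rho} throughout.

Our goal is to estimate $\PP(K=1)$ uniformly in $N$. In Theorem~\ref{th1} we
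show that
$$
 \PP(K\ge m)\le C(\theta,m)\,(\beta+1/N)^{m-1}.
$$
Thus a weak repulsion which does not vanish as $N\to\infty$ prevents complete
synchronization only with probability $O(\beta)$. In Theorem~\ref{th2} we show
that $\inf_N\PP(K=1)>0$, however strong the repulsion $\beta$ and however weak
the absorption $\theta>0$. The proofs use an exact locality property of
\eqref{V} and a shift invariance which comes from \eqref{rho}. We do not treat
other responses or, for fixed $\beta$, other initial densities. We do not prove
a matching lower bound for $\PP(K\ge2)$.

Mirollo and Strogatz \cite{MS} proved almost sure synchronization for concave
charging curves. For $\beta>0$ the map \eqref{V} corresponds to their
logarithmic curve $b^{-1}\ln(1+(e^b-1)x)$ with $b<0$, which is convex. There
synchrony coexists with many cluster states \cite{KGT}, and the mean field
equation relaxes from suitable initial data to the asynchronous state
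\cite{MaS,CDRZ}. Bottani \cite{B1,B2} nevertheless observed complete
synchronization for slightly convex curves (he calls them concave). He worked
with power curves and uniform phases. Assuming that the size difference of the
last two clusters is uniformly distributed, he predicted a failure probability
which is linear in the convexity and independent of $N$ \cite[eq.~(5)]{B2}. The
growth of clusters is described by approximate kinetic equations in
\cite{OKS,O1}. Recently O'Keeffe \cite{O2} computed the synchronization
probability for another convex family when $N\le5$. For the linear curve at
$Nh=1$ he found numerically a failure probability of order $N^{-(p-1)}$, where
$p$ is the least prime divisor of a composite $N$. We know of no earlier bounds
uniform in $N$ in the convex case. An essential tool below is a Ramsey-type
lemma of Alon and Feldheim \cite{AF}.

\section{Discrete time dynamical system and final clusters}

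Intervals of indices always consist of integers. Put
$$
 \mu=e^{-\beta},\quad \Lambda=\frac1{1-\theta},\quad w_n=a^{-n},\quad
 z_n=w_1+\dots+w_{n-1},\quad Z=z_{N+1}.
$$
Then $\theta=hZ$, $w_{n-1}=1+(1-a)z_n$ and $z_{n+N}=Z+z_n/\mu$. Let
$0<y_1<\dots<y_N<1$ be the initial configuration. Since $V$ is monotone, the
neurons fire in cyclic order, and we number the spikes so that the $n$th one is
emitted by the neuron $n\bmod N$. Define a sequence by
\begin{equation}\label{X}
\begin{aligned}
 X_n&=\Lambda(Zy_n-\theta z_n), &&1\le n\le N,\\
 X_{n+N}&=Z+X_n+\mu^{-1}\bigl[(\Lambda-\mu)z_{j(n)}-(\Lambda-1)z_n\bigr],
 &&n\ge1 .
\end{aligned}
\end{equation}
Here $j(n)$ is the least $j\in(n,n+N)$ with $X_j>X_n$, and $j(n)=n+N$ if there
is none. Since $X_{n+N}>X_n+Z$, in all cases $j(n)=\min\{j>n:X_j>X_n\}$. We call
$n$ a \emph{record} if $X_n>X_k$ for all $k<n$.

\begin{lemma}\label{lrec}
The $n$th spike starts an avalanche if and only if $n$ is a record.
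\end{lemma}

\begin{proof}
During an avalanche we let $y$ become negative, i.e., we apply $y\mapsto ay-h$
without the cut-off. Let $k$ be the current number of emitted spikes and $\tau$
the time integral of $a^{-k}$. Between two resets of a neuron the quantity
$a^{-k}y+\tau+hz_{k+1}$ is changed neither by the drift nor by spikes. For the
neuron whose next spike has number $n$, denote this quantity by $\zeta_n+hz_n$.
After $n-1$ spikes this neuron is at $y=a^{n-1}(\zeta_n-\tau)$. So it joins the
current avalanche if $\zeta_n\le\tau$, and otherwise it starts a new one when
$\tau=\zeta_n$. Hence the avalanches start at the records of
$\hat X_n=\Lambda Z\zeta_n$.

We have $\hat X_n=X_n$ for $n\le N$. If $n$ belongs to the avalanche $[i,j)$,
the reset gives $\zeta_{n+N}+hz_{n+N}=w_{j-1}+\zeta_i+hz_j$, that is,
$$
 \hat X_{n+N}=Z+\hat X_i+\mu^{-1}\bigl[(\Lambda-\mu)z_j-(\Lambda-1)z_n\bigr].
$$
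Suppose that the running maxima of $X$ and $\hat X$ agree up to the index
$n+N-1$. Then $X_i=\hat X_i$ and $j(i)=j$, so $X_{i+N}=\hat X_{i+N}$. If $n>i$,
then $X_n\le X_i$, $j(n)\le j$ and $z_n>z_i$, so both $X_{n+N}$ and
$\hat X_{n+N}$ are less than $X_{i+N}$. By induction the running maxima agree
everywhere.
\end{proof}

We now introduce the discrete time $t$, the number of rounds of $N$ spikes. Put
$X_n(t)=z_n+\mu^t(X_{n+tN}-z_{n+tN})$ for $n\ge1$, $t\ge0$. Then $X_n(0)=X_n$,
and \eqref{X} gives
\begin{equation}\label{dyn}
\begin{aligned}
 X_n(t+1)&=\mu X_n(t)+(\Lambda-\mu)z_{j_t(n)}-(\Lambda-1)z_n,\\
 j_t(n)&=\min\{j>n:X_j(t)>X_n(t)\}.
\end{aligned}
\end{equation}
We think of $X_n(t)$ as the position of a \emph{particle} $n$ on a line. The
system \eqref{dyn} makes sense for any initial sequence unbounded from above.
For the sequence \eqref{X} we have in addition
\begin{equation}\label{per}
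 X_{n+N}(t)=Z+X_n(t+1)/\mu,\qquad j_t(n+N)=j_{t+1}(n)+N .
\end{equation}

If $n<k<j_t(n)$, then $X_k(t)\le X_n(t)$ and $j_t(k)\le j_t(n)$, whence
$X_k(t+1)<X_n(t+1)$. So $j_t(n)$ is nondecreasing in $t$. Write
$$
 X_n(t)=z_n+\mu^tB_n+d_n(t),\qquad B_n=X_n-z_n .
$$
Then $d_n(0)=0$ and $d_n(t+1)=\mu d_n(t)+(\Lambda-\mu)(z_{j_t(n)}-z_n)$.
Therefore
\begin{gather}
 0\le d_n(t+1)-d_n(t)\le\Lambda\,(z_{j_t(n)}-z_n),\label{up}\\
 d_n(t+1)\ge\mu d_n(t)+(\Lambda-1)\,(j_t(n)-n).\label{low}
\end{gather}
We call $d_n(t+1)-d_n(t)$ the \emph{jump} of the particle $n$ at time $t$.

Let us return to the net. If $n$ is not a record, then neither is $n+N$, because
$j_1\ge j_0$. We call $n$ a \emph{leader} if $n+tN$ is a record for all $t\ge0$.
The set of leaders is $N$-periodic, and all sufficiently large records are
leaders. So the final clusters are the intervals $[n,n')$ between consecutive
leaders, taken modulo $N$, and $j_t(n)=n'$ for large $t$. A leader $n$ satisfies
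$X_n(t)>X_k(t)$ for all $k<n$ and all $t$. In particular, no interval
$(k,j_t(k))$ contains a leader.

\begin{lemma}\label{lratio}
If a final cluster has size $s$, then the next one has size at least $\kappa s$,
where $\kappa=\mu^2(\Lambda-1)/(\Lambda-\mu)\in(0,1]$.
\end{lemma}

\begin{proof}
Let $n<n'<n''$ be consecutive leaders. For large $t$ the positive sequence
$g(t)=X_{n'}(t)-X_n(t)$ satisfies
\begin{equation}\label{gap}
 g(t+1)=\mu g(t)+(\Lambda-\mu)(z_{n''}-z_{n'})-(\Lambda-1)(z_{n'}-z_n).
\end{equation}
As $\mu\le1$, the constant term cannot be negative. It remains to note that
$w_n\le w_k\le\mu^{-2}w_n$ for $n\le k\le n''$.
\end{proof}

For $\beta=0$ we have $\kappa=1$, and we recover the known fact that the final
clusters are of equal size \cite{B2,PRPP,O2}.

\begin{example}
Let $X_1<\dots<X_{N+1}$, which holds if every $y_n$ is close to $z_n/Z$. If
$X_n<X_{n+1}$, then $j(n)=n+1<j(n+1)$, and \eqref{X} gives $X_{n+N}<X_{n+1+N}$.
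So the whole sequence increases and $K=N$. Thus $\PP(K=1)<1$ for every $N\ge2$.
\end{example}

The next lemma says that a particle depends only on the part of the initial
sequence over which it has travelled. Put $u_n=(X_{n+1}-X_n)/w_n$. For
$\sigma>n$ define the barrier
$$
 b_{n,\sigma}(t)=(1-\mu^t)z_\sigma+\mu^t\max_{n\le k\le\sigma}X_k ,
$$
which is nondecreasing in $\sigma$, and the \emph{reach}
$R_n(t)=\min\{\sigma>n:X_n(t)<b_{n,\sigma}(t)\}$.

\begin{lemma}\label{lloc}
The values $u_n,\dots,u_{n+r-1}$ determine whether $R_n(t)\le n+r$. If this is
so, they also determine $j_t(n)-n$, $d_n(t)/w_n$ and $d_n(t+1)/w_n$, and
$j_t(n)\le n+r$. The rules by which this is done do not depend on $n$.
\end{lemma}

\begin{proof}
Let $\sigma=n+r$ and $g_k(t)=X_k(t)-b_{n,\sigma}(t)$ for $n\le k\le\sigma$. Then
$g_k(0)\le0$ and $g_k(t+1)=\mu g_k(t)+v_k(t)$, where
$$
 v_k(t)=(\Lambda-\mu)(z_{j_t(k)}-z_k)-(1-\mu)(z_\sigma-z_k)
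$$
is nondecreasing in $t$. If $g_k(0)=0$, then $j_0(k)>\sigma$ and $v_k(0)>0$. If
$g_k(t)<0\le g_k(t+1)$, then $v_k(t)>0$. So once $g_k$ is nonnegative, it stays
nonnegative.

Choose $\sigma'\in[n,\sigma]$ with $g_{\sigma'}(0)=0$ and consider the truncated
values $\min\{g_k(t),0\}$, $n\le k\le\sigma'$. If $g_k(t)<0$, then
$j_t(k)\le\sigma'$, and $j_t(k)$ is the first index after $k$ with a larger
truncated value. Hence the truncated values at time $t$ determine those at time
$t+1$. After division by $w_n$, the initial values depend only on
$u_n,\dots,u_{\sigma-1}$, and the recursion does not involve $n$. Finally,
$R_n(t)\le\sigma$ means $g_n(t)<0$, and then all $j_s(n)$ with $s\le t$ are
determined.
\end{proof}

Let $O=\max_{n\le k\le\sigma}|B_k-B_n|$. The number
$b_{n,\sigma}(t)-z_n-\mu^tB_n$ differs from $z_\sigma-z_n$ by at most $O$. So
\begin{equation}\label{reach}
\begin{aligned}
 R_n(t)\le\sigma\ &\Longrightarrow\ d_n(t)\le z_\sigma-z_n+O,\\
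 R_n(t)>\sigma\ &\Longrightarrow\ d_n(t)\ge z_\sigma-z_n-O .
\end{aligned}
\end{equation}

\section{Random initial configurations and large jumps}

In this section $0\le\beta\le\beta_0$. Unless stated otherwise, the positive
constants $c,C,\dots$ depend only on $\theta$ and $\beta_0$, and $N$ is large in
terms of them.

Put $y_0=0$, $y_{N+1}=1$ and define the \emph{gaps}
$\xi_n=Z(y_{n+1}-y_n)/w_n$, $0\le n\le N$. For $1\le n<N$ we have
$$
 u_n=\Lambda(\xi_n-\theta),\qquad B_{n+1}-B_n=\Lambda w_n(\xi_n-1).
$$
Let $\QQ$ be the law under which $\xi_0,\dots,\xi_N$ are independent exponential
variables with mean $1$.

Under $\PP$ we have $y_n=\Psi(U_n)$, where $U_1<\dots<U_N$ are uniform order
statistics and $\Psi(s)=(e^{\beta s}-1)/(e^\beta-1)$, with $\Psi(s)=s$ for
$\beta=0$. Put
$$
 e_n=U_n-\frac{n-1}N,\quad
 \Sigma=\sum_{n=1}^N\bigl(e^{\beta e_n}-1-\beta e_n\bigr),\quad
 \mathcal M=\Bigl\{\max_n|e_n|\le N^{-2/5}\Bigr\}.
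$$
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} gives
$\PP(\max|e_n|>s)\le2e^{-2Ns^2}$. Since $0\le\Sigma\le C\beta^2N\max e_n^2$,
\begin{equation}\label{dkw}
 \PP(\mathcal M^c)\le2e^{-2N^{1/5}},\qquad
 \PP(\Sigma>1)\le2e^{-c/\beta^2},\qquad \EE_\PP\Sigma\le C .
\end{equation}
On $\mathcal M$ we have
$B_n=\Lambda Z\bigl(\Psi(U_n)-\Psi(\frac{n-1}N)\bigr)=O(N^{3/5})$ for $n\le N$.
Further, $B_{n+N}=B_n+(\Lambda/\mu-1)(z_{j(n)}-z_n)$, so $B_n\ge-CN^{3/5}$ for
all $n$. Consequently, for $n\le3N$ the bound $B_n=O(N^{3/5})$ implies the same
bound for $j(n)-n$, and then for $B_{n+N}$. Thus on $\mathcal M$
\begin{equation}\label{macro}
 |B_n|\le N^{2/3},\qquad j(n)\le n+N^{2/3}\qquad(n\le3N).
\end{equation}

\begin{lemma}\label{lcomp}
Let $\eta,p>0$, and let an event $\mathcal A$ depend on at most $(1-\eta)N$ of
the gaps. Then for large $N$, with constants depending also on $\eta$ and $p$:
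\begin{itemize}
\item[\rm a)] $\PP(\mathcal A\cap\{\Sigma\le1\})\le C\,\QQ(\mathcal A)$;
\item[\rm b)] if $\QQ(\mathcal A)\ge p$, then $\PP(\mathcal A)\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar\QQ$ be $\QQ$ conditioned on $\sum w_n\xi_n=Z$. As a law of
$(y_1,\dots,y_N)$ it has a density proportional to $\exp(-\sum\xi_n)$. Summation
by parts gives
$$
 \sum\xi_n=\mathrm{const}+(e^\beta-1)\sum a^{n-1}y_n
 =\mathrm{const}+\sum e^{\beta e_n}.
$$
The density of $\PP$ is proportional to $\exp(-\beta\sum e_n)$. Hence
$d\PP/d\bar\QQ=e^\Sigma\,\EE_\PP e^{-\Sigma}$. By \eqref{dkw} and Jensen's
inequality this lies between $c$ and $e^\Sigma$.

Split $\sum w_n\xi_n=S_1+S_2$, where $S_1$ contains the gaps on which
$\mathcal A$ depends. Let $\phi$ and $\phi_2$ be the $\QQ$-densities of
$S_1+S_2$ and $S_2$. Then
$\bar\QQ(\mathcal A)=\EE_\QQ[1_{\mathcal A}\,\phi_2(Z-S_1)]/\phi(Z)$. The
standardized density of a sum of $n$ exponential variables with weights in
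$[1,e^{\beta_0}]$ tends uniformly to the Gaussian density. This follows by
Fourier inversion, the characteristic function being bounded by
$(1+cs^2/n)^{-n/2}$. As $\EE_\QQ(S_1+S_2)=Z+1$, the ratio $\phi_2(Z-S_1)/\phi(Z)$
is bounded from above. For each fixed $r$ it is also bounded from below on the
event $|S_1-\EE_\QQ S_1|\le r\sqrt N$. By Chebyshev's inequality this event has
$\QQ$-probability at least $1-p/2$ if $r$ is large.
\end{proof}

Given $c_*>0$, we call an interval $I\subset[1,N]$ \emph{active} if for some $k$
and $t$
$$
 [k,R_k(t)]\subset I,\qquad d_k(t+1)-d_k(t)\ge c_*|I|\,w_k .
$$
By Lemma~\ref{lloc} this event depends only on the gaps inside $I$. Under $\QQ$
disjoint intervals are active independently, with a probability which depends
only on the length.

\begin{proposition}\label{pact}
There is $c_*>0$ such that for large $N$ every interval $I\subset[1,N]$ with
$|I|\ge N^{2/3}$ is active with $\QQ$-probability at least $1/5$.
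\end{proposition}

The idea is as follows. A particle which jumps into a region of much smaller
displacements runs away at an exponential rate. With a probability which does
not depend on the scale, the region in front of a particle either has small
displacements or merges into one long cluster. In both cases a large jump is
followed by a much larger one. To make this precise we need three lemmas. The
first is \cite[Corollary~3]{AF}; we include a short proof.

\begin{lemma}\label{lAF}
Let $\eta_1,\eta_2,\dots$ be independent identically distributed random vectors
and $\chi$ a two-valued measurable function of $r$ of them. With probability at
least $c(r,J)>0$ the values $\chi(\eta_i,\dots,\eta_{i+r-1})$, $1\le i\le J$,
are all equal. The constant depends neither on $\chi$ nor on the law of
$\eta_1$.
\end{lemma}

\begin{proof}
Colour the set $\{i_1<\dots<i_r\}$ by $\chi(\eta_{i_1},\dots,\eta_{i_r})$. By
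Ramsey's theorem there is $n=n(r,J)$ such that $[1,n]$ always has a
monochromatic subset of size $J+r-1$. All subsets of this size have the same
probability of being monochromatic, so this probability is at least $2^{-n}$.
\end{proof}

In the rest of the section we work under $\QQ$, with $X_1=0$ and $u_n=1$ for
$n\ge N$. Fix $\lambda\in(1,2)$ with $\lambda^2<\Lambda$, put
$c_0=(\lambda-1)/4$, and take $0<\eps\le c_0/4$ so small that
$$
 \Lambda(1-4\eps)\ge\lambda^2,\qquad (1-3\eps)\lambda\ge(1+2c_0)(1+\eps).
$$
Choose $M=\lfloor cN\rfloor\le N$ with $w_M\le1+\eps$. By the Chernoff bound,
for $H=C\ln N$ the event
$$
 \mathcal R=\{\,|B_k-B_n|\le\eps|k-n|+H\ \text{ for all }k,n\le M\,\}
$$
has probability at least $1-1/N$. On $\mathcal R$, for real $r\ge H/\eps$ with
$n+\lfloor r\rfloor\le M$, \eqref{reach} gives
\begin{equation}\label{reach2}
\begin{aligned}
 R_n(t)\le n+r\ &\Longrightarrow\ d_n(t)\le(1+3\eps)r,\\
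 R_n(t)>n+r\ &\Longrightarrow\ d_n(t)\ge(1-3\eps)r .
\end{aligned}
\end{equation}

Let $Y\ge Y_0=2H/(\eps c_0)$. A pair $(n,t)$ is called a \emph{$Y$-seed} of
length $\ell=Y\lambda^t$ if
$$
 R_n(t)\le n+\ell,\qquad d_n(t+1)\ge(1+2c_0)\,\ell\,w_n .
$$
Its \emph{support} is $[n,n+\ell]$. By Lemma~\ref{lloc}, being a seed depends
only on the gaps inside the support. For a given interval
$[n,\sigma]\subset[1,M]$ we define the \emph{overshoot}
$$
 F(s)=\max_{n\le k\le\sigma}X_k(s)-z_\sigma-\mu^sB_\sigma
 =\max_{n\le k\le\sigma}\bigl[d_k(s)+z_k-z_\sigma+\mu^s(B_k-B_\sigma)\bigr].
$$

\begin{lemma}\label{ldet}
{\rm a)} Let $F(s)\ge\varphi>0$, $\sigma+\varphi\le M$, and let
$d_j(s)+|B_j-B_\sigma|\le3\eps\varphi$ for $\sigma<j\le\sigma+\varphi$. Then
$F(s+1)\ge\lambda^2\varphi$. On $\mathcal R$, for $\varphi\ge H/\eps$, the
assumption on $j$ follows from $d_j(s)\le\eps\varphi$.

The next statements hold on $\mathcal R$ for $Y\ge Y_0$.

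{\rm b)} $F(s)\le H+\max_{n\le k\le\sigma}d_k(s)$.

{\rm c)} If $(n,t)$ is a $Y$-seed of length $\ell$ with support $[n,\sigma]$,
then the jump of $n$ at time $t$ and $F(t+1)$ are both at least $c_0\ell$.

{\rm d)} If $d_k(s)\ge2Y\lambda^s$ and $k+Y\lambda^s\le M$, then there is a
$Y$-seed supported in $[k,k+Y\lambda^s]$.
\end{lemma}

\begin{proof}
a) Let $k$ attain the maximum in $F(s)$. For
$\sigma<j\le\sigma+(1-4\eps)\varphi$ we have
$X_j(s)-z_\sigma-\mu^sB_\sigma\le(1+\eps)(1-4\eps)\varphi+3\eps\varphi
\le\varphi$. Hence $j_s(k)>\sigma+(1-4\eps)\varphi$, and by \eqref{dyn}
$$
 F(s+1)\ge\mu F(s)+(\Lambda-\mu)(z_{j_s(k)}-z_\sigma)
 +(\Lambda-1)(z_\sigma-z_k)\ge\Lambda(1-4\eps)\varphi .
$$

b) This follows from $z_\sigma-z_k\ge\sigma-k$ and the definition of
$\mathcal R$.

c) Both $d_n(t)$ and $z_\sigma-z_n+|B_\sigma-B_n|$ are at most
$(1+3\eps)\ell\le(1+c_0)\ell$.

d) By \eqref{reach2} the inequality $R_k(t)\le k+Y\lambda^t$ holds for $t=0$ and
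fails for $t=s$. Take $t<s$ such that it holds at $t$ and fails at $t+1$. Then
$d_k(t+1)\ge(1-3\eps)Y\lambda^{t+1}\ge(1+2c_0)Y\lambda^tw_k$.
\end{proof}

Let $\mathcal L(Y)$ be the least $L\le M$ such that with probability at least
$1/2$ there is a $Y$-seed supported in $[1,L]$. If there is no such $L$, put
$\mathcal L(Y)=\infty$. Clearly $\mathcal L(Y)\ge Y$. By the \emph{first}
$Y$-seed we mean the one whose support has the least right end $\sigma$, and
among these the one with the least $t$. Given the first seed, the gaps
$\xi_\sigma,\xi_{\sigma+1},\dots$ keep their law.

\begin{lemma}\label{ldoub}
Let $A=2\lambda/(\eps c_0)$. There is $C_1\ge1$ such that for large $N$:
\begin{itemize}
\item[\rm a)] $\mathcal L(Y_0)\le\sqrt N$;
\item[\rm b)] if $Y\ge Y_0$ and $C_1\mathcal L(Y)\le M$, then
$\mathcal L(AY)\le C_1\mathcal L(Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $r=\lfloor c\ln N\rfloor$, with $c$ so small that the event
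$\xi_1,\dots,\xi_r\le\theta/2$ has probability at least $N^{-1/4}$. On this
event the overshoot of $[1,\sigma]$, $\sigma=r+1$, satisfies
$F(0)\ge\varphi_0=\Lambda\theta r/2$. Since $Y_0/\varphi_0$ is bounded, there is
a constant $q$ with $\lambda^{2q}\varphi_0\ge3Y_0\lambda^q$.

Independently of this event, with probability tending to $1$ we have
$|B_k-B_\sigma|\le r^{4/5}$ for $\sigma\le k\le\sigma+r^{3/2}$, by Kolmogorov's
inequality. In this range $X_j(s)>X_k(s)$ as soon as $j-k>d_k(s)+2r^{4/5}$. So
\eqref{up} and induction on $s$ give $d_k(s)=O(r^{4/5})$ for $s\le q$ and
$\sigma\le k\le\sigma+r^{3/2}/2$. Applying Lemma~\ref{ldet}~a) $q$ times we get
$F(q)\ge3Y_0\lambda^q$. On $\mathcal R$, parts b) and d) then give a $Y_0$-seed
supported in $[1,C\ln N]$. Such a seed therefore exists with probability at
least $N^{-1/4}/2$. The interval $[1,\sqrt N]$ contains $c\sqrt N/\ln N$
independent trials, and a) follows.

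b) Choose integers $q,q'\ge1$ and numbers $G$, $\gamma$ so that
\begin{gather*}
 c_0\lambda^{2q}\ge3A\lambda^{q+1},\qquad 2A\lambda^{q+1-q'}\le\eps c_0/2,
 \qquad \gamma=\eps c_0/(8\Lambda q'),\\
 G\ge c_0\lambda^{2q},\qquad(\Lambda-1)(G-1)\ge2A\lambda^{q+2}.
\end{gather*}
Let $L=\mathcal L(Y)$. We condition on the first $Y$-seed $(n,t)$, assuming that
its support $[n,\sigma]$ lies in $[1,L]$. Its length $\ell$ is at most $L$. Put
$T=t+1+q$. If $C_1$ is large, all the indices used below are at most $M$.

Cut the indices $\sigma,\sigma+1,\dots$ into blocks of length
$b=\lfloor\gamma\ell\rfloor$. Call a block \emph{red} if it contains a particle
$k$ such that $R_k(s)\le k+\ell$ and $j_s(k)\ge k+2b$ for some $s\le T$. By
Lemma~\ref{lloc} the colour of a block is one and the same function of the gaps
in a bounded number of consecutive blocks. By Lemma~\ref{lAF}, with conditional
probability at least $c$ the blocks meeting $[\sigma,\sigma+G\ell]$ are either
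all red or all not red. We claim that then, on $\mathcal R$,
\begin{equation}\label{viol}
 d_k(s)\ge2AY\lambda^s\quad\text{for some }k\le\sigma+G\ell,\ s\le T+1 .
\end{equation}

Let all these blocks be red. Each of them except the first lies in an interval
$(k',j_T(k'))$ with $k'$ from the preceding block. So the particle $k$ which
maximizes $X_k(T)$ in the first block has $j_T(k)>\sigma+G\ell$. By \eqref{low},
$d_k(T+1)\ge(\Lambda-1)(G-1)\ell\ge2AY\lambda^{T+1}$.

Let none of them be red, and suppose that \eqref{viol} is false. Take
$k\in[\sigma,\sigma+G\ell]$ and $s_0=\max\{0,T-q'\}$. Then
$d_k(s_0)\le\eps c_0\ell/2$. As long as $s\le T$ and $d_k(s)\le\eps c_0\ell$, we
have $R_k(s)\le k+\ell$ by \eqref{reach2}, and hence $j_s(k)<k+2b$. By
\eqref{up} the jump of $k$ is then at most $4\Lambda b\le\eps c_0\ell/(2q')$.
Therefore $d_k(T)\le\eps c_0\ell$. Now we start from $F(t+1)\ge c_0\ell$ and
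apply Lemma~\ref{ldet}~a) $q$ times. We get
$F(T)\ge c_0\lambda^{2q}\ell\ge3AY\lambda^T$, and Lemma~\ref{ldet}~b) gives
\eqref{viol}. The claim is proved.

By Lemma~\ref{ldet}~d), an $AY$-seed supported in $[1,CL]$ exists with
probability at least $c/2-1/N$. A bounded number of disjoint intervals of this
length raises the probability to $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pact}]
It suffices to consider $I=[1,L]$ with $N^{2/3}\le L\le M$; longer intervals are
covered by decreasing $c_*$. Put $L'=\lfloor L/(20C_1^2)\rfloor$. Let $i$ be the
least integer $i\ge0$ with $\mathcal L(A^iY_0)>L'$, and let $Y=A^{i+1}Y_0$. By
Lemma~\ref{ldoub} we have $i\ge1$ and $\mathcal L(Y)\le C_1^2L'\le L/20$. So
with probability at least $1/4-1/N\ge1/5$ the following three events occur:
$\mathcal R$ holds; the first $Y$-seed $(n,t)$ has support
$[n,\sigma]\subset[1,L/20]$; and no $(Y/A)$-seed is supported in
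$(\sigma,\sigma+L']$. We show that then some particle with reach at most $L$
makes a jump of size at least $c_0L'/2$.

If the length $\ell$ of the seed is at least $L'$, this follows from
Lemma~\ref{ldet}~c). Let $\ell<L'$. The overshoot of $[n,\sigma]$ satisfies
\begin{equation}\label{run}
 c_0Y\lambda^{s-1}\le F(s)\le L'/2\quad\Longrightarrow\quad
 F(s+1)\ge\lambda^2F(s).
\end{equation}
Indeed, for $\sigma<j\le\sigma+F(s)$ Lemma~\ref{ldet}~d) gives
$d_j(s)<2(Y/A)\lambda^s\le\eps F(s)$, so part a) applies with $\varphi=F(s)$.
The first inequality in \eqref{run} holds for $s=t+1$, and it persists until $F$
exceeds $L'/2$. Since $F(0)\le H$, there is a first time $s+1\ge1$ with
$F(s+1)>L'/2$.

We have $F(s+1)-F(s)\ge c_0L'$. This is clear if $F(s)\le L'/4$. Otherwise it
follows from \eqref{run}, which applies also when $s\le t$, because then
$c_0Y\lambda^{s-1}\le c_0\ell<L'/4$. Let $k$ attain the maximum in $F(s+1)$. Its
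jump at time $s$ is at least $c_0L'-|B_k-B_\sigma|\ge c_0L'/2$. Moreover,
$$
 d_k(s)\le F(s)+z_\sigma-z_k+|B_k-B_\sigma|\le2L',
$$
so $R_k(s)\le k+3L'\le L$ by \eqref{reach2}.
\end{proof}

\section{Nearly trapezoidal $\boldsymbol{f(x)}$ dynamics}

For small $\beta$ Lemma~\ref{lratio} forces the final clusters to be of almost
equal size. We show that such a coincidence is improbable.

\begin{theorem}\label{th1}
For every $0<\theta<1$ and every integer $m\ge2$ there is $C(\theta,m)$ such
that the net \eqref{V}, \eqref{par} with independent initial values of density
\eqref{rho} satisfies, for all $N\ge2$ and $\beta\ge0$,
$$
 \PP(K\ge m)\le C(\theta,m)\Bigl(\beta+\frac1N\Bigr)^{m-1}.
$$
In particular, $\PP(K=1)\ge1-C(\theta,2)(\beta+1/N)$.
\end{theorem}

In this section the constants depend only on $\theta$ and $m$. We may assume that
$\delta=\beta+1/N$ is small. Then $N$ is large, $\beta\le\beta_0=1$, and
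$w_n\le2$ for $n\le3N$. Put $\Omega=\delta^{-1/10}$ and $c_1=c_*/(2\Lambda)$. By
\eqref{up}, a pair $(k,t)$ which makes $I$ active satisfies
\begin{equation}\label{mass}
 j_t(k)-k\ge c_1|I| ,
\end{equation}
so some final cluster has size at least $c_1|I|$.

We need a local condition which holds for leaders and has probability $O(1/N)$.
Fix $\omega\in[2,\Omega]$ and put $L=\lfloor N/(2000\omega)\rfloor$. We
represent the neurons by the sites $n\in(20L,N+20L]$. The sites $n\le N-20L$ are
called \emph{ordinary}; the others form the \emph{seam}. If $I$ is active, we
call $I+N$ active too.

The \emph{rank} of $n$ is the least positive integer $\nu\le\Omega$ such that
$(n,n+L]$ contains an active interval of length $\lfloor L/\nu\rfloor$. If there
is none, the rank is infinite. All these lengths are at least $cN^{4/5}$. Put
$\Delta_\nu=c_2L/(\nu\omega)$ with a small $c_2\in(0,1)$. A particle $k$ is
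\emph{$\nu$-heavy} if $R_k(t)\le k+10L$ and $j_t(k)>k+\Delta_\nu$ for some $t$.
A site $n$ of finite rank $\nu$ is a \emph{candidate} if it is $\nu$-heavy and
no $k\in[n-\Delta_\nu,n)$ is $\nu$-heavy.

\begin{lemma}\label{lcand}
If $c_2$ is small enough, then on $\mathcal M$ every leader of finite rank is a
candidate.
\end{lemma}

\begin{proof}
Let $n$ be a leader of rank $\nu$, and let $\ell=\lfloor L/\nu\rfloor$. There
are $k\in(n,n+L]$ and $s\ge0$ such that
\begin{equation}\label{wit}
 j_s(k)-k\ge c_1\ell,\qquad X_k(s)\le z_n+2L+2N^{2/3}.
\end{equation}
For an active interval in $[1,N]$ this follows from \eqref{mass}, \eqref{macro}
and the definition of the reach. For a translated interval we use also
\eqref{per}; the time in \eqref{mass} is not $0$, by \eqref{macro}.

Call a time $t$ \emph{late} if $j_t(i)-i\ge c_1\ell$ for some $i\in[n,n+L]$. Put
$q=\lceil10N/((\Lambda-1)c_1\ell)\rceil$. Then $q\le C\nu\omega$, and so
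$q\beta\le1/2$. If $t$ is late, \eqref{low} gives
$d_i(t+q)\ge(\Lambda-1)c_1\ell q/2\ge5N$. Since $n+N$ is a leader,
$X_{n+N}(t+q)>X_i(t+q)$. By \eqref{per} and \eqref{macro} we get
$X_n(t+q+1)-z_n\ge\mu(3N-N^{2/3})$. Thus
\begin{equation}\label{sweep}
 d_n(t+q+1)\ge N\quad\text{for every late }t .
\end{equation}

The time $s$ is late. Hence there is a first time $t\ge1$ with $d_n(t)\ge3L$. We
claim that $t$ is late. This is clear if $t\ge s$. Let $t<s$, let $i$ maximize
$X_i(t)$ on $[n,k]$, and put $k'=j_t(i)>k$. If $t$ were not late, we would have
$k'<k+c_1\ell\le j_s(k)$. On the other hand, $d_{k'}$ is nondecreasing, so
$$
 X_{k'}(s)\ge X_{k'}(t)-N^{2/3}>X_n(t)-N^{2/3}\ge z_n+3L-2N^{2/3}>X_k(s)
$$
by \eqref{wit}. This contradicts $k<k'<j_s(k)$.

By \eqref{sweep}, $d_n$ crosses the segment $[3L,4L]$ in at most $q+2$ steps. So
at some time $t'$ we have $d_n(t')<4L$, and the jump of $n$ is at least
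$L/(q+2)$. Then $R_n(t')\le n+10L$ by \eqref{reach}, and
$j_{t'}(n)-n\ge L/(2\Lambda(q+2))>\Delta_\nu$ by \eqref{up}. Thus $n$ is
$\nu$-heavy. A $\nu$-heavy particle $i\in[n-\Delta_\nu,n)$ would have
$j_t(i)>n$ at some time $t$, which is impossible for a leader $n$.
\end{proof}

By Lemma~\ref{lloc}, for an ordinary site $n$ being a candidate is a function of
the gaps in $[n-L,n+10L]$, and this function does not depend on $n$. For a site
of the seam we also need $u_{N+l}$, $0\le l\le30L$. Note that
$X_1=\Lambda\xi_0$ and $X_N=\Lambda(Z-w_N\xi_N-\theta z_N)$. So by \eqref{X},
$u_N$ is a function of $\xi_0,\xi_N,j(1)$, and $u_{N+l}$ is a function of
$\xi_l,j(l),j(l+1)$. In these functions we replace $j(l)$ by $\min\{j(l),l+L\}$,
which changes nothing on $\mathcal M$. With this convention candidates are
defined for arbitrary gaps. Whether $n$ is a candidate, and its rank, depend
only on the gaps at distance at most $100L$ from $n$ modulo $N$.

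\begin{lemma}\label{lcount}
Under $\QQ$ the expected number of all candidates is at most $C\omega^2$, and
each ordinary site is a candidate with probability at most $C\omega^2/N$. The
$\PP$-probability that $\Sigma\le1$ and some site has infinite rank is at most
$C\omega e^{-c\Omega}$.
\end{lemma}

\begin{proof}
Consider a block of $\lfloor L/2\rfloor$ consecutive sites $n$. The intervals
$(n,n+L]$ have a common part of length at least $L/2$. It contains at least
$\nu/2-2$ disjoint intervals of length $\lfloor L/\nu\rfloor$ none of which
contains both $N$ and $N+1$. By Proposition~\ref{pact}, for $\nu\le\Omega$ the
block has a site of rank greater than $\nu$ with $\QQ$-probability at most
$(4/5)^{\nu/2-2}$. All the sites are covered by $C\omega$ blocks, so the last
statement follows from Lemma~\ref{lcomp}~a).

Two candidates of the same rank $\nu$ are more than $\Delta_\nu$ apart, so a
block contains at most $C\nu\omega$ of them. The expected number of candidates
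in a block is therefore at most $\sum_\nu C\nu\omega(4/5)^{\nu/2}\le C\omega$.
This gives the first two statements, since all ordinary sites are candidates
with the same probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $s_0$ be the size of the largest final cluster, and let
$\omega\in\{2,4,8,\dots\}$ be defined by $N/\omega<s_0\le2N/\omega$. If
$\omega>\Omega$, then by \eqref{mass} no interval of length
$\lceil3N/(c_1\Omega)\rceil$ in $[1,N/2]$ is active. This has $\QQ$-probability
at most $Ce^{-c\Omega}$. So by \eqref{dkw} and Lemmas~\ref{lcomp}, \ref{lcand},
\ref{lcount}, outside an event of probability $C\delta^m$ we have the following:
$\mathcal M$ holds, $\Sigma\le1$, $\omega\le\Omega$, and all the leaders are
candidates for this $\omega$. We fix $\omega$ and estimate the probability that
in addition $K\ge m$.

Let $s_0,s_1,\dots$ be the sizes of the final clusters in cyclic order. Since
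$1-\kappa\le C\beta$, Lemma~\ref{lratio} gives
\begin{equation}\label{eq}
 (1-C\beta)s_0\le s_i\le s_0\qquad(i\le m).
\end{equation}
Put $p=m$ if $K=m$ and $p=m+1$ if $K>m$, and consider the leaders of the first
$p$ clusters. Their mutual distances modulo $N$ are at least
$N/(2\omega)\ge1000L$, so at most one of them is in the seam. We mark this
leader if it exists, and otherwise we mark the first one.

Given the marked leader, there are at most $CN^{p-1}\delta^{m-1}$ possible
$p$-tuples. Indeed, for $K=m$ all the sizes are within $C\beta N$ of $N/m$, and
$m-1$ of them determine the last one. For $K>m$ there are at most $N$ choices of
$s_0$, and then by \eqref{eq} at most $C\beta N+1$ choices of each of
$s_1,\dots,s_{m-1}$.

Fix such a tuple. All its members must be candidates, and these $p$ events
depend on disjoint sets of gaps, at most $N/4$ gaps in all. Further, $[1,N/2]$
contains at least $c\omega-C$ disjoint intervals of length
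$\lceil3N/(c_1\omega)\rceil$ which avoid these gaps. By \eqref{mass} none of
them may be active. Under $\QQ$ all these events are independent, and together
they involve at most $3N/4$ gaps. We apply Lemma~\ref{lcomp}~a) to each tuple and
sum. Lemma~\ref{lcount} bounds the sum over the marked leader and the
probability for each of the others, which are ordinary. The result is at most
$$
 C\omega^2\cdot N^{p-1}\delta^{m-1}\cdot\Bigl(\frac{C\omega^2}N\Bigr)^{p-1}
 \cdot e^{-c\omega}\le C\delta^{m-1}\omega^{2m+2}e^{-c\omega}.
$$
Summation over $p$ and $\omega$ completes the proof.
\end{proof}

\begin{remark}
For $\beta=0$ the initial potentials are uniform and $K$ divides $N$. So
Theorem~\ref{th1} contains the conjecture of \cite[Section~3]{PRPP} for every
fixed $Nh<1$. If $N$ has no prime divisor less than $p$, it gives
$\PP(K>1)\le C(\theta,p)N^{-(p-1)}$, the order observed in \cite{O2} at $Nh=1$.
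\end{remark}

\section{General case of decreasing affine $\boldsymbol{f(x)}$}

Now let $\beta$ be arbitrary. The number $\kappa$ may be very small, so that
Lemma~\ref{lratio} allows neighbouring clusters of very different sizes. Still,
the basin of complete synchronization does not shrink to zero as the net grows.

\begin{theorem}\label{th2}
For every $0<\theta<1$ and every $\beta\ge0$ the net \eqref{V}, \eqref{par} with
independent initial values of density \eqref{rho} satisfies
$$
 \inf_{N\ge2}\PP(K=1)>0 .
$$
\end{theorem}

\begin{proof}
If $y_N-y_1<h$, the first avalanche contains all the neurons. So $\PP(K=1)>0$
for every $N$, and we may take $N$ large. By Theorem~\ref{th1} we may also
assume that $\beta>0$, i.e., $\mu<1$. The constants now depend on $\theta$ and
$\beta$.

Put $\eta=\kappa/10$. It is enough to find an interval of length $(1-4\eta)N$
without leaders. Indeed, if there were a second cluster, then by
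Lemma~\ref{lratio} the cluster following the large one would have size at least
$\kappa(1-4\eta)N>4\eta N$, which is impossible.

Let $L=\lfloor\eta N\rfloor$. Let $\sigma$ be the least value of $R_k(t)$ over
the pairs $(k,t)$ for which the jump of $k$ at time $t$ is at least $c_*Lw_k$.
By Lemma~\ref{lloc}, for $n\le L$ the event $\sigma=n$ depends only on
$\xi_1,\dots,\xi_{n-1}$. By Proposition~\ref{pact}, $\QQ(\sigma\le L)\ge1/5$.
Take
$$
 b=\lfloor\gamma N\rfloor,\qquad D=\frac{2\Lambda b}{\mu(1-\mu)},
$$
with a constant $\gamma\in(0,\eta/2]$ so small that
$$
 D\le\min\{1,c_*\}\,\eta N/4,\qquad 2b<\kappa\mu c_*\eta N/2 .
$$
Starting at $\sigma$, lay out $J=\lceil(1-3\eta)/\gamma\rceil$ consecutive
blocks of length $b$. Call a block \emph{red} if it contains a particle $i$ such
that $R_i(s)\le i+2D$ and $j_s(i)\ge i+2b$ for some $s\ge0$. Let $\mathcal A$ be
the event that $\sigma\le L$ and that these blocks are either all red or all not
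red. The ratio $D/b$ and the number $J$ do not depend on $N$. So
$\QQ(\mathcal A)\ge c$ by Lemmas~\ref{lloc} and \ref{lAF}. The event
$\mathcal A$ depends on at most $L+Jb+2D\le(1-\eta)N$ gaps. Hence
$\PP(\mathcal A\cap\mathcal M)\ge c'>0$ by Lemma~\ref{lcomp}~b) and \eqref{dkw}.
The last $J-1$ blocks have total length at least $(1-4\eta)N$. We show that on
$\mathcal A\cap\mathcal M$ they contain no leader.

If all the blocks are red, each of the last $J-1$ lies in an interval
$(i,j_s(i))$, and such an interval contains no leader.

Suppose that no block is red. Then every particle $i$ in the blocks satisfies
\begin{equation}\label{quiet}
 d_i(s)\le D,\qquad j_s(i)<i+2b\qquad\text{for all }s\ge0 .
\end{equation}
Indeed, $d_i(s)\le D$ implies $R_i(s)\le i+2D$ by \eqref{reach} and
\eqref{macro}. This implies $j_s(i)<i+2b$, and then
$d_i(s+1)\le\mu D+2\Lambda b/\mu=D$.

Let $(k,t)$ be a pair which defines $\sigma$. Since $R_k(t)>\sigma-1$, we have
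$d_k(t)\ge z_\sigma-z_k-o(N)$ by \eqref{reach}, and so
$X_k(t+1)\ge z_\sigma+c_*L-o(N)$. Assume that the blocks contain a leader, and
let $i$ be the first one. From $X_i(t+1)>X_k(t+1)$ and \eqref{quiet} we get
$$
 z_i-z_\sigma\ge c_*L-D-o(N)\ge c_*\eta N/2 .
$$
Thus $i-\sigma\ge\mu c_*\eta N/2$, and the final cluster which precedes $i$ has
at least this size. By Lemma~\ref{lratio} the cluster of $i$ has size at least
$\kappa\mu c_*\eta N/2>2b$. This contradicts \eqref{quiet}, and the theorem is
proved.
\end{proof}

\begin{remark}
The simulations of \cite{B2} suggest that for fixed $\beta>0$ the probability
$\PP(K\ge2)$ also stays away from zero, and that it is of exact order $\beta$
for small $\beta$. We have not proved this, and we do not know whether
$\PP(K=1)$ has a limit as $N\to\infty$.
\end{remark}

\end{document}
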